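\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FLM}{{\normalfont FKM/LocalMin}\xspace}
\newcommand{\MCF}{{\normal.font Max-Cut/Flip}\xspace}
\renewcommand{\MCF}{{\normalfont Max-Cut/Flip}\xspace}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{proposition}[definition]{Proposition}

\setkomafont{paragraph}{\normalfont\itshape}
\allowdisplaybreaks

\begin{document}

\begin{center}
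	{\LARGE \textbf{Finding a Local Minimum of Weighted\\[3pt] Fuzzy $K$-Means Is PLS-Complete}}
	\bigskip

	Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
	The fuzzy $K$-means algorithm is the standard heuristic for soft clustering, and the most one usually expects from it is a local minimum of its objective function.
	We show that finding one is as hard as any problem of polynomial local search, whichever algorithm is used.
	Computing an approximate second-order stationary point of the fuzzy $K$-means objective is PLS-complete, and computing a point close to any exact local minimum is PLS-hard.
	No initial solution or cost bound is prescribed, and the means may lie anywhere in space.
	These results concern the usual fuzzifier $2$ and weighted points, with $K$ and the dimension part of the input and with weights and accuracy encoded in binary.
	In this setting, they prove the fuzzy counterpart of a conjecture of Roughgarden and Wang on the $K$-means algorithm.
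\end{abstract}

\section{Introduction}

In a soft clustering, each data point is shared among several clusters.
The best-known objective of this kind is \emph{fuzzy $K$-means} (FKM), also called fuzzy $c$-means \cite{dunn73}.
In practice, it is minimized by a local method that alternately updates memberships and means.
This method gives up on global optimality and aims for a local minimum.
We ask whether this more modest goal can be reached efficiently at all.

\subsection{Problem Definitions}

An FKM instance consists of a finite set $X\subset\Q^D$, weights $w:X\to\Q_{>0}$ and an integer $K<\abs{X}$.
A solution is a tuple of \emph{means} $\mu=(\mu_1,\dots,\mu_K)\in(\R^D)^K$.
Its cost is the minimum of $\sum_x w(x)\sum_k u_k(x)^2\norm{x-\mu_k}^2$ over all \emph{memberships} $u_k(x)\geq0$ with $\sum_k u_k(x)=1$.
With $S(x)=\sum_k\norm{x-\mu_k}^{-2}$, the optimal memberships and the cost are
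\[ u_k(x)=\frac{\norm{x-\mu_k}^{-2}}{S(x)} \qquad\text{and}\qquad \phi(\mu)=\sum_{x\in X}\frac{w(x)}{S(x)} \ . \]
A point that coincides with a mean has cost $0$ and is shared equally among the means lying on it.
One iteration of the \emph{fuzzy $K$-means algorithm} replaces each $\mu_k$ by
\[ \mu_k^+=\frac{1}{M_k}\sum_{x\in X}w(x)u_k(x)^2\,x \ , \qquad\text{where } M_k=\sum_{x\in X}w(x)u_k(x)^2>0 \ . \]
An iteration never increases the cost.

\subsection{Local Search}

The class PLS consists of the problems of finding a local optimum when an initial solution, the cost of a solution and an improving neighbour can all be computed in polynomial time \cite{johnson88}.
As usual, we include all total search problems that reduce to such a problem in polynomial time.

Fixed points of the fuzzy $K$-means algorithm are easy to find, since placing all means at the centroid of $X$ yields one.
A meaningful notion of local optimality therefore has to involve second-order information.
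We call $\mu$ \emph{regular} if no two means lie on the same point of $X$.
Around a regular solution, $\phi$ is real analytic.

\begin{definition}
	A regular solution $\mu$ is a \emph{$\delta$-local minimum} if
	\[ \norm{\mu_k^+-\mu_k}\leq\delta \ \text{ for all } k\in[K] \qquad\text{and}\qquad \nabla^2\phi(\mu)\succeq-\delta I \ . \]
	The problem \FLM asks for a rational $\delta$-local minimum, given an FKM instance and a rational $\delta\in(0,1]$. All numbers are encoded in binary.
\end{definition}

The first condition is the common stopping criterion of the algorithm.
The second rules out saddle points with noticeable negative curvature.
By an \emph{exact} local minimum we mean a solution that minimizes $\phi$ on some open neighbourhood.
Every attracting fixed point of the algorithm is an exact local minimum.

\subsection{Related Work}

Lloyd's algorithm for the hard $K$-means problem can take exponentially many steps \cite{vattani11}.
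Roughgarden and Wang showed that predicting its output is PSPACE-complete \cite{roughgarden16}.
Such results concern one algorithm and one initial solution.
Roughgarden and Wang conjectured that it is also PLS-hard to compute an arbitrary local minimum by arbitrary means.

PLS-hardness is known for several combinatorial neighbourhoods in clustering.
Brauer proved it for the single-swap heuristic for metric facility location, discrete $K$-means and discrete fuzzy $K$-means with fuzzifier $2$, and named the above conjecture as the main open question \cite{brauer16}; see also \cite{brauer17}.
Manthey, Morawietz, van Rhijn and Sommer proved it for the Hartigan--Wong method \cite{manthey24}.
In these problems, one step may relocate a mean or reassign a point.
Our problem only admits infinitesimal moves.

The fuzzy $K$-means algorithm may converge to saddle points \cite{bezdek87}, and there are Hessian-based tests to recognize them \cite{kim88}.
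Yu, Cheng and Huang determined when the fixed point at the centroid is stable \cite{yu04}.
Bl\"omer, Brauer and Bujna showed that stationary points can be arbitrarily bad, and gave approximation schemes for constant $K$ \cite{bbb16}.
We are not aware of an earlier hardness result for finding a local minimum of $\phi$.

In continuous optimization, finding a first-order stationary point over a box is complete for $\text{PPAD}\cap\text{PLS}$ \cite{fearnley23}.
Without constraints, finding first-order and second-order stationary points is PLS-complete \cite{hollender23,kontogiannis24}.
These three results allow the objective to be specified by an arbitrary circuit or machine.
Here, only the data can be chosen.

\subsection{Our Contribution}

\begin{theorem}\label{thm:main}
	\FLM is PLS-complete.
	Moreover, given an FKM instance and $\delta$, it is PLS-hard to compute a solution within distance $\delta$ of some exact local minimum.
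\end{theorem}

Thus, unless every problem in PLS is solvable in polynomial time, no seeding rule, restart strategy or second-order method always reaches a local minimum in polynomial time.
Like the reduction in \cite{brauer16}, ours uses exponentially large weight ratios and polynomially many dimensions.
It also uses an exponentially small $\delta$.

The main obstacle is that we have to control \emph{all} local minima.
If an instance consists of well-separated gadgets, then typically every way of distributing the means among the gadgets gives a local minimum, and most of these encode nothing.
A swap repairs a wrong distribution, but a small move does not.

We solve this with a distant \emph{shell} of points.
Its contribution to $\phi$ is, up to constants, a $\chi^2$-divergence between the actual positions of the means on a line and a list of prescribed positions.
For suitable prescribed positions, this divergence has no spurious local minima.
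Hence, the shell guides exactly one movable mean to each gadget.
Inside its gadget, this mean can rotate on a circle at almost no cost, and very light points impose a Max-Cut objective on the angles.

Some ingredients have precursors.
The shell lies at the stability threshold identified in \cite{yu04}.
That a divergence between heavily overlapping mixtures matches moments one after the other is known from the work of Katsevich and Bandeira on Gaussian mixtures \cite{katsevich23}.
Power sums of real numbers with prescribed lower power sums were studied by Arnol'd and Kostov \cite{arnold86,kostov89}.
The last step of our reduction is a form of the instability of mixed equilibria in potential games \cite{kleinberg09}.
We need quantitative statements with polynomially many bits, and we prove these directly.

Hardness is proved in Section~\ref{sec:red} and membership in Section~\ref{sec:pls}.

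\section{Preliminaries}

An instance of \MCF is a graph $([n],\cE)$ with positive integer edge weights $\omega_{il}$.
We set $\omega_{il}=0$ for non-edges.
A cut $s\in\{-1,1\}^n$ is \emph{locally optimal} if $s_i\sum_l\omega_{il}s_l\leq0$ for all $i$.

\begin{theorem}[\cite{schaeffer91}]
	\MCF is PLS-complete.
\end{theorem}

We assume that $n\geq5$ and that $\sum_l\omega_{il}$ is odd for every $i$.
To ensure the latter, double all weights and attach a new leaf to every vertex by an edge of weight $1$.
A locally optimal cut of the new graph restricts to one of the old graph.

We replace integrals by finite sums using the trapezoidal rule.

\begin{theorem}[see \cite{trefethen14}]\label{thm:trap}
	Let $g$ be $2\pi$-periodic, and analytic with $\abs{g}\leq M$ on the strip $\abs{\operatorname{Im}\theta}<a$.
	Then the average of $g$ over $N$ equally spaced points of a period differs from its average over the period by at most $2M/(\exp(aN)-1)$.
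\end{theorem}

Let $\nabla_k$ denote the gradient with respect to $\mu_k$.

\begin{lemma}\label{lem:deriv}
	Let $x$ be a point on which no mean lies.
	Write $F=1/S(x)$, $u_k=u_k(x)$, $d_k=\norm{\mu_k-x}$ and $v_k=(\mu_k-x)/d_k$.
	Then $\nabla_kF=2u_k^2(\mu_k-x)$, and this vector has norm $2F^2/d_k^3\leq2\sqrt F$.
	Furthermore,
	\begin{equation}\label{eq:hess}
		\nabla^2F[h,h]=\sum_k u_k^2\left(2\norm{h_k}^2-8(v_k\cdot h_k)^2\right)+8\Big(\sum_k u_k^{3/2}\,v_k\cdot h_k\Big)^2 \ ,
	\end{equation}
	which lies between $-6\sum_k u_k^2\norm{h_k}^2$ and $2\sum_k u_k^2\norm{h_k}^2$.
\end{lemma}

\begin{proof}
	The first two derivatives of $S(x)$ in direction $h$ are $-2\sum_k d_k^{-3}\,v_k\cdot h_k$ and $\sum_k d_k^{-4}(8(v_k\cdot h_k)^2-2\norm{h_k}^2)$.
	The formulas follow from the chain rule and $u_k=F/d_k^2\leq1$.
	By Cauchy--Schwarz and $\sum_ku_k=1$, the last term of \eqref{eq:hess} is at most $8\sum_ku_k^2(v_k\cdot h_k)^2$.
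\end{proof}

By continuity, $\phi$ is differentiable everywhere, $\nabla\phi$ is $6w(X)$-Lipschitz, and
\begin{equation}\label{eq:grad}
	\nabla_k\phi=2M_k(\mu_k-\mu_k^+) \ .
\end{equation}

\begin{lemma}\label{lem:limit}
	For every $\delta>0$, every exact local minimum $\mu^0$ is a limit of $\delta$-local minima.
\end{lemma}

\begin{proof}
	Fix a closed ball around $\mu^0$ on which $\mu^0$ minimizes $\phi$.
	For $\tau>0$, let $\mu^\tau$ minimize $\phi(\mu)+\frac\delta4\norm{\mu-\mu^0}^2+\tau\sum_kk\,\mu_{k,1}$ on this ball.
	As $\tau\to0$, we have $\mu^\tau\to\mu^0$ and $\nabla\phi(\mu^\tau)\to0$, while the $M_k$ stay bounded away from $0$.
	For small $\tau$, the means of $\mu^\tau$ are distinct.
	Indeed, $\mu^\tau_k=\mu^\tau_l$ would imply $\mu^0_k=\mu^0_l$ and, by symmetry, $\nabla_k\phi=\nabla_l\phi$.
	Then the linear term would prevent stationarity in both $\mu_k$ and $\mu_l$.
	Thus $\mu^\tau$ is regular, and $\nabla^2\phi(\mu^\tau)\succeq-\frac\delta2I$ by minimality.
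\end{proof}

\section[The Fuzzy K-Means Reduction]{The Fuzzy $K$-Means Reduction}\label{sec:red}

\begin{proposition}\label{prop:hard}
	There are polynomial-time maps $\Phi$ and $\Psi$ with the following properties.
	$\Phi$ maps a \MCF instance to an instance $(X,w,K,\delta)$ of \FLM.
	$\Psi$ maps every $\delta$-local minimum of this instance, and every solution within distance $\delta$ of an exact local minimum, to a locally optimal cut.
\end{proposition}

We first give the construction.
We then derive Proposition~\ref{prop:hard} from a description of all $\delta$-local minima, and finally prove this description.

\subsection[Construction of Phi and Psi]{Construction of $\Phi$ and $\Psi$}

Let $\ell$ be the encoding length of the weighted graph, and let $B$ be a sufficiently large polynomial in $\ell$.
We set $K=3n$ and
\[ \epsilon=2^{-B} ,\quad \eta=\epsilon^{3n^2} ,\quad \xi=\eta^{2n} ,\quad \gamma=\xi^{2n} ,\quad \sigma=\gamma^3 ,\quad \delta=\sigma^{30} . \]
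We write $a\lesssim a'$ if $a\leq2^{q(\ell)}a'$ for a polynomial $q$ that does not depend on $B$, and $O^*(a)$ for a quantity of norm $\lesssim a$.
The proof uses a fixed number of such estimates.
Hence, we can choose $B$ such that a factor $\epsilon^{1/10}$ outweighs each hidden factor.

Let $L=\Theta(K^8)$ and $N=\Theta(K^2\log(1/\delta))$ be integers, with sufficiently large absolute constants.
We work in dimension $D=1+2n+L$ and name the standard basis vectors
\[ e,\qquad a_1,b_1,\dots,a_n,b_n,\qquad f_1,\dots,f_L \ . \]
The line spanned by $e$ is the \emph{axis}, and the span of $a_i,b_i$ is \emph{plane $i$}.
The \emph{targets} are the numbers $t_i=\eta\epsilon^i$ for $i\in[n]$.
Any two of them differ by at least $t_n$.
Let
\[ \kappa(y,\theta)=\frac1{1-2y\cos\theta+y^2} \qquad\text{and}\qquad S_*(\theta)=3\sum_{i}\kappa(t_i,\theta) \ . \]
The set $X$ has four parts.
\begin{description}
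	\item[Shell.] For $j\in[N-1]$, $\theta_j=\pi j/N$ and $l\in[L]$, the two points $\cos\theta_j\,e\pm\sin\theta_j\,f_l$, each of weight $\sin^2\theta_j\,S_*(\theta_j)^2/(NLK^2)$.
	\item[Anchors.] For $i\in[n]$, the two points $(t_i\pm\sigma/2)e$, each of weight $\sigma^{-20}$.
	\item[Rings.] For $i\in[n]$, the $N$ points $t_ie+\sigma(\cos(2\pi j/N)a_i+\sin(2\pi j/N)b_i)$ with $j\in[N]$, each of weight $1/(\gamma N)$.
	\item[Edge points.] For $\{i,l\}\in\cE$, the two points $\pm(a_i+a_l)$, each of weight $\sigma^3\omega_{il}$, and the four points $\pm b_i\pm b_l$, each of weight $\sigma^3\omega_{il}/2$.
\end{description}
The sines, cosines and shell weights are rounded towards $0$ to multiples of $\delta^2$.
This preserves the reflections $f_l\mapsto-f_l$.
The instance has polynomial size, and the total weight of the shell is $1+O(\eta)$.
If integer weights are desired, we can multiply by a common denominator, which only makes the condition on the Hessian stricter.

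The map $\Psi$ sets $s_i=1$ if $a_i\cdot\sum_k\mu_k\geq0$, and $s_i=-1$ otherwise.

\subsection[(Phi,Psi) is a PLS-Reduction]{$(\Phi,\Psi)$ is a PLS-Reduction}

Following the usual terminology for PLS-reductions, we single out the solutions that have the intended shape.

\begin{definition}
	A solution is \emph{reasonable}, with angles $\alpha\in\R^n$, if its means can be numbered such that each anchor has one of $\mu_{n+1},\dots,\mu_{3n}$ within distance $\sigma^4$, and
	\[ \norm{\mu_i-t_ie-\sigma\sqrt{3/8}\,(\cos\alpha_i\,a_i+\sin\alpha_i\,b_i)}\leq\sigma\xi \qquad\text{for all } i\in[n] \ . \]
\end{definition}

\begin{lemma}\label{lem:reasonable}
	Every $\delta$-local minimum is reasonable.
\end{lemma}

We prove Lemma~\ref{lem:reasonable} in Section~\ref{subsec:reasonable}.
The next lemma relates the angles to the function
\[ H(\alpha)=\sum_{\{i,l\}\in\cE}\omega_{il}\cos\alpha_i\cos\alpha_l \ . \]

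\begin{lemma}\label{lem:angles}
	The angles of a reasonable $\delta$-local minimum satisfy $\norm{\nabla H(\alpha)}\leq\epsilon$ and $\nabla^2H(\alpha)\succeq-\epsilon I$.
\end{lemma}

\begin{proof}
	For $\beta\in\R^n$, let $R_\beta$ rotate each plane $i$ by the angle $\beta_i$, and apply $R_\beta$ to all means.
	By \eqref{eq:grad}, we have $\norm{\nabla\phi(\mu)}\lesssim\sigma^{10}$.
	Hence, at $\beta=0$, the function $\beta\mapsto\phi(R_\beta\mu)$ has gradient $O^*(\sigma^{10})$ and Hessian $\succeq-\sigma^9I$.
	We consider the four parts of $X$ separately.
	The cost of the shell and of the anchors does not depend on $\beta$.

	Before rounding, the cost of ring $i$ is $\frac1{\gamma N}\sum_jg(2\pi j/N-\beta_i)$, where
	\[ g(\theta)=1/S\big(t_ie+\sigma(\cos\theta\,a_i+\sin\theta\,b_i)\big) \ . \]
	Extend the squared distances in $S$ analytically to $\abs{\operatorname{Im}\theta}\leq1/5$.
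	The one belonging to $\mu_i$ has real part at least $\sigma^2/10$, and all others are constant up to a relative error $O^*(\sigma)$.
	So $g$ is analytic and bounded by $1$ on this strip.
	Since $g'$ and $g''$ have average $0$, Theorem~\ref{thm:trap} shows that the first two derivatives of the cost of the ring with respect to $\beta$ are $O^*(\delta)$.
	Rounding changes them by $O^*(\delta)$.

	Now let $\pm x$ be two opposite edge points, and let $z_k=x\cdot R_\beta\mu_k=O(\sigma)$.
	Then $S(\pm x)=\sum_k(2+\norm{\mu_k}^2\mp2z_k)^{-1}$ and $\norm{\mu_k}\leq\eta$.
	Taylor expansion in $z$ gives
	\[ \frac1{S(x)}+\frac1{S(-x)}=\text{const}-\frac4{K^2}\sum_kz_k^2+\frac4{K^3}\Big(\sum_kz_k\Big)^2+O^*(\eta\sigma^2) \ . \]
	The constant does not depend on $\beta$, and the error bound also holds for the first two derivatives with respect to $\beta$.
	For $x=a_i+a_l$, up to errors $O^*(\sigma\xi)$, we have $z_k=\sigma\sqrt{3/8}\cos(\alpha_k+\beta_k)$ for $k\in\{i,l\}$ and $z_k=0$ otherwise.
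	The pairs $\pm(b_i+b_l)$ and $\pm(b_i-b_l)$ give analogous expressions with sines.
	Their mixed terms cancel, and their squared sines add up with the squared cosines to constants.
	Hence, the total cost of the edge points is
	\[ \text{const}+\frac{3\sigma^5}{K^3}\big(H(\alpha+\beta)+O^*(\eta)\big) \ , \]
	again including two derivatives.
	The lemma follows by dividing by $3\sigma^5/K^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
	Let $\mu$ be a $\delta$-local minimum, and let $\alpha$ be its angles according to Lemma~\ref{lem:reasonable}.
	Write $h_i=\sum_l\omega_{il}\cos\alpha_l$.
	Then, for $i\neq l$,
	\[ \partial_iH=-h_i\sin\alpha_i \ ,\qquad \partial_i^2H=-h_i\cos\alpha_i \ ,\qquad \partial_i\partial_lH=\omega_{il}\sin\alpha_i\sin\alpha_l \ . \]
	Let $\lambda=1/(4\sum_{\cE}\omega_{il})$, and call $i$ \emph{fractional} if $\sin^2\alpha_i>\lambda$.
	If $l$ is not fractional, then $\abs{\cos\alpha_l-s_l}\leq\lambda$ for the cut $s=\Psi(\mu)$.
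	So if no neighbour of $i$ is fractional, then $h_i$ is within $1/4$ of the odd integer $\sum_l\omega_{il}s_l$.

	By Lemma~\ref{lem:angles}, a fractional vertex $i$ has $\abs{h_i}\leq\epsilon/\sqrt\lambda$.
	It therefore has a fractional neighbour $l$.
	For one choice of the sign we obtain
	\[ (\partial_i\pm\partial_l)^2H\leq2\epsilon/\sqrt\lambda-2\lambda<-2\epsilon \ , \]
	contradicting Lemma~\ref{lem:angles}.
	Thus no vertex is fractional, and $\abs{h_i}\geq3/4$ for all $i$.
	Now $\partial_i^2H\geq-\epsilon$ shows that $h_i$ and $s_i$ have opposite signs, so $s$ is locally optimal.

	We also see that $\abs{a_i\cdot\sum_k\mu_k}\geq\sigma/2$ for all $i$.
	Hence $\Psi$ is constant within distance $2\delta$ of $\mu$.
	By Lemma~\ref{lem:limit}, this covers every solution within distance $\delta$ of an exact local minimum.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reasonable}}\label{subsec:reasonable}

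The set of reasonable solutions is closed, and every $\delta$-local minimum is a limit of $2\delta$-local minima with no mean on a point of $X$.
So let $\mu$ be a solution of the latter kind.
By \eqref{eq:grad}, we have $\norm{\nabla\phi(\mu)}\lesssim\sigma^{10}$.
Every mean is within $2\delta$ of the convex hull of $X$, and thus has norm at most $2$.

We show in turn that all means are close to the axis, that each anchor holds exactly one mean, that each ring receives one further mean, and that this mean lies on the right circle.

\begin{lemma}\label{lem:axis}
	Every mean is within distance $2\sigma$ of the axis and satisfies $\abs{\mu_k\cdot e}\leq1-c_0/K^2$, where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
	The shell consists of $2L$ half-circles.
	Its points with $\sin\theta_j\geq1/2$ carry more than half of its weight, and two such points on different half-circles have distance more than $1/2$.
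	So the ones within distance $1/4$ of some mean lie on at most $K$ half-circles.
	The others have total weight $\Omega(1)$, satisfy $\abs{x\cdot e}\leq0.9$, and have $u_k(x)=\Omega(1/K)$ for all $k$.
	They contribute $\Omega(K^{-2})$ to $M_k$.
	The points with $\abs{x\cdot e}>0.9$ all belong to the shell and contribute at most $2$.
	This gives the bound on $\mu_k^+\cdot e$, and hence on $\mu_k\cdot e$.

	The points with $x\cdot f_l\neq0$ have total weight $O(1/L)$, so $\abs{\mu_k\cdot f_l}=O(K^2/L)$.
	The component of $\mu_k$ in the span of all $f_l$ therefore has norm $O(K^2/\sqrt L)$.
	By the choice of $L$, all means have distance $\Omega(K^{-2})$ from the shell.
	Fix $l$ and let $m=\max_k\abs{\mu_k\cdot f_l}$.
	The reflection $f_l\mapsto-f_l$ changes the squared distance between a shell point $x$ and any mean by at most $4m$.
	Hence it changes $u_k(x)^2$ by $O(K^4m)$.
	Pairing mirror images in the definition of $\mu_k^+$ gives $m\leq O(K^6/L)\,m+2\delta$, so $m\leq4\delta$.

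	Finally, consider the component of $\mu_k^+$ in the span of the $n$ planes.
	Ring points contribute a vector of norm at most $\sigma$, edge points contribute $O^*(\sigma^3)$, and all other points contribute nothing.
\end{proof}

For an anchor $x$, let $A(x)=\sigma^{-20}S(x)^{-2}$.
If $\mu_k$ has distance $d$ from $x$, then $w(x)u_k(x)^2=A(x)/d^4$, and $x$ contributes a vector of norm $2A(x)/d^3$ to $\nabla_k\phi$.

\begin{lemma}\label{lem:pin}
	Every anchor $x$ has its nearest mean within distance $\sigma^4$ and satisfies $A(x)\leq\sigma^{40}$.
	If $\mu_k$ is one of the $n$ other means, then each anchor contributes a vector of norm at most $\sigma^9$ to $\nabla_k\phi$.
\end{lemma}

\begin{proof}
	Let $m_k=\sum_{x\text{ anchor}}w(x)u_k(x)^2$.
	Since the anchors are collinear, the unit vectors from the anchors to $\mu_k$ lie in a common two-dimensional space.
	So there is a unit vector $\bar h_k$ whose squared inner products with them average at least $1/2$, with weights $w(x)u_k(x)^2$.

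	Take any $2n+1$ means, and move each of them by a multiple $h_k$ of $\bar h_k$.
	We can choose $h\neq0$ such that the last term of \eqref{eq:hess} vanishes for all $2n$ anchors.
	The anchors then contribute at most $-2\sum_km_k\norm{h_k}^2$ to $\nabla^2\phi[h,h]$.
	All other points contribute $O^*(\norm h^2/\gamma)$.
	So one of these means has $m_k\leq1/\sigma$.
	In other words, at most $2n$ means have $m_k>1/\sigma$.

	Since $K>2n$, some mean has $m_k\leq1/\sigma$, and thus $A(x)\lesssim1/\sigma$ for every anchor.
	The distance $d$ from $x$ to its nearest mean satisfies $d^4\leq K^2S(x)^{-2}\lesssim\sigma^{19}$, so $d\leq\sigma^4$.
	Anchors are at least $\sigma$ apart, so these $2n$ means are distinct.
	Each has $m_k\geq\sigma^{-20}/K^2$.
	Therefore, all $n$ other means have $m_k\leq1/\sigma$.

	Consider the gradient at the mean nearest to $x$.
	The anchor $x$ contributes a vector of norm at least $2\sigma^{-20}d/K^2$, and all other points contribute $O^*(\sigma^{-4})$.
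	Hence $d\leq\sigma^{15}$ and $A(x)\leq\sigma^{-20}d^4\leq\sigma^{40}$.
	For one of the $n$ other means, at distance $d'$ from $x$, we conclude
	\[ 2A(x)/d'^3=2A(x)^{1/4}\big(A(x)/d'^4\big)^{3/4}\leq2\sigma^{10}\sigma^{-3/4}\leq\sigma^9 \ . \qedhere \]
\end{proof}

We call these $n$ other means \emph{free}, number them $\mu_1,\dots,\mu_n$, and write $y_i=\mu_i\cdot e$.
Let $\nu$ be the probability measure $\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$.
The effect of the shell on the free means is described by
\[ G(y)=\frac1{K^2}\int\frac{S_*(\theta)^2}{S_y(\theta)}\,d\nu \ ,\qquad\text{where } S_y(\theta)=\sum_i\kappa(y_i,\theta)+2\sum_i\kappa(t_i,\theta) \ . \]
For $\abs{y_i}\leq1-c_0/K^2$, the first three derivatives of $G$ are $O^*(1)$.
The following lemma is the core of the reduction, and we prove it in Section~\ref{subsec:guide}.

\begin{lemma}\label{lem:guide}
	We have $\nabla G(t)=0$ at $t=(t_1,\dots,t_n)$.
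	Suppose that $y\in\R^n$ satisfies $\abs{y_i}\leq1-c_0/K^2$ for all $i$, and
	\begin{enumerate}
		\item[(i)] $\abs{\partial_iG(y)}\leq\gamma$ for all $i$,
		\item[(ii)] $(\partial_i-\partial_l)^2G(y)\geq-\gamma$ whenever $y_i$ and $y_l$ have distance at least $\xi$ from all targets.
	\end{enumerate}
	Then, after renumbering, $\abs{y_i-t_i}\leq\xi^3$ for all $i$ and $(y-t)\cdot\nabla G(y)\geq\xi\norm{y-t}^2$.
\end{lemma}

\begin{lemma}\label{lem:deliver}
	After renumbering the free means, $\norm{\mu_i-t_ie}\lesssim\sigma/\xi$ for all $i\in[n]$, and ring $i$ contributes $O^*(\sigma/\xi)$ to $\nabla_i\phi$.
\end{lemma}

\begin{proof}
	Let $\phi_{\mathrm{sh}}$ be the cost of the shell.
	Move each free mean to $y_ie$, and move the two means at the anchors $(t_i\pm\sigma/2)e$ to $t_ie$.
	By Lemmas~\ref{lem:axis} and~\ref{lem:pin}, the means move by $O(\sigma)$ and keep distance $\Omega(K^{-2})$ from the shell.
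	So the first two derivatives of $\phi_{\mathrm{sh}}$ change by $O^*(\sigma)$.

	At the new solution, $\nabla_i\phi_{\mathrm{sh}}$ is parallel to $e$ by symmetry, and $\phi_{\mathrm{sh}}$ is the trapezoidal sum for $G(y)$, up to rounding.
	Since $1/\kappa(y,\theta)=(1-y\exp(\mathrm i\theta))(1-y\exp(-\mathrm i\theta))$, every term of $S_y$ stays within relative error $1/2$ of its value at $\operatorname{Re}\theta$ on a strip of width $\Omega(K^{-2})$.
	Thus Theorem~\ref{thm:trap} applies to the integrand and to its derivatives with respect to $y$, and yields an error $O^*(\delta)$.
	Consequently, at $\mu$,
	\begin{equation}\label{eq:shell}
		\nabla_i\phi_{\mathrm{sh}}=\partial_iG(y)\,e+O^*(\sigma) \ ,
	\end{equation}
	and the second derivatives of $\phi_{\mathrm{sh}}$ with respect to $y$ agree with those of $G$ up to $O^*(\sigma)$.

	Every ring point $x$ has a mean within distance $2\sigma$, so $1/S(x)\leq4\sigma^2$.
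	By Lemma~\ref{lem:deriv}, the rings contribute $O^*(\sigma/\gamma)=O^*(\gamma^2)$ to $\nabla_i\phi$.
	Anchors and edge points contribute $O^*(\sigma^3)$.
	This proves (i).
	If $y_i$ has distance at least $\xi$ from all targets, then the sum of $w(x)u_i(x)^2$ over all points outside the shell is $O^*(\sigma^3)$.
	With Lemma~\ref{lem:deriv}, this proves (ii).
	So Lemma~\ref{lem:guide} applies.

	Now $\mu_i$ has distance at least $t_n/2$ from all rings other than ring $i$, and these contribute $O^*(\sigma^3)$ to $\nabla_i\phi$.
	All points of ring $i$ have $x\cdot e=t_i$.
	The component of $\nabla_i\phi$ along the axis therefore gives
	\[ \partial_iG(y)+m_i'\,(y_i-t_i)=O^*(\sigma) \qquad\text{with } m_i'\geq0 \ . \]
	Multiplying by $y_i-t_i$ and summing, we get $\xi\norm{y-t}^2\lesssim\sigma\norm{y-t}$, which is the first assertion.
	Since $\nabla G(t)=0$, it implies $\nabla G(y)=O^*(\sigma/\xi)$.
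	The second assertion now follows from \eqref{eq:shell}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reasonable}]
	Fix $i\in[n]$ and let $z=(\mu_i-t_ie)/\sigma$, so that $\norm z\lesssim1/\xi$.
	Write $z=z'+z''$, with $z'$ in plane $i$ and $z''$ orthogonal to it.
	For a point $x$ of ring $i$, the means other than $\mu_i$ contribute $8/5+O^*(\sigma)$ to $\sigma^2S(x)$, where $8/5$ comes from the two nearby anchors.
	Hence, as a function of $z$, the cost of ring $i$ is $\sigma^2/\gamma$ times a function whose first two derivatives agree up to $O^*(\sigma)$ with those of
	\[ \psi(z)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\frac85+\norm{z-\cos\theta\,a_i-\sin\theta\,b_i}^{-2}}
	=\frac58-\frac{25}{64}\cdot\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\frac{13}8+\norm z^2-2\norm{z'}\cos\theta} \ . \]
	Here Theorem~\ref{thm:trap} applies uniformly in $z$, since the last denominator has real part at least $1/2$ for $\abs{\operatorname{Im}\theta}\leq1/5$.
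	Evaluating the integral gives
	\[ \psi=\tfrac58-\tfrac{25}{64}\,q^{-1/2} \ ,\qquad\text{where } q(z)=\big(\tfrac{13}8+\norm z^2\big)^2-4\norm{z'}^2\geq\tfrac52 \ . \]
	By Lemma~\ref{lem:deliver}, we have $\norm{\nabla\psi(z)}\lesssim\gamma/\xi$.
	Since $q(z)\lesssim\xi^{-4}$ and $n\geq5$, we obtain $\norm{\nabla q(z)}\lesssim\gamma\xi^{-7}\leq\xi^3$.
	On the other hand,
	\[ \nabla q(z)=4\big(\norm z^2-\tfrac38\big)z'+4\big(\norm z^2+\tfrac{13}8\big)z'' \ . \]
	So $z$ is within distance $\xi$ either of $0$ or of the circle of radius $\sqrt{3/8}$ in plane $i$.

	Suppose that $z$ is close to $0$.
	At $0$, the second derivative of $\psi$ in direction $a_i$ is a negative constant.
	So ring $i$ contributes $-\Omega(1/\gamma)$ to the second derivative of $\phi$ when $\mu_i$ moves in direction $a_i$.
	As $\mu_i$ has distance at least $\sigma/4$ from all anchors, Lemmas~\ref{lem:deriv} and~\ref{lem:pin} show that all other points contribute $O^*(1)$.
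	This contradicts $\nabla^2\phi\succeq-2\delta I$.
	Thus $z$ is close to the circle, and $\mu$ is reasonable.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guide}}\label{subsec:guide}

Let $p_j$ denote the $j$-th power sum and $E_j$ the $j$-th elementary symmetric polynomial.
Recall that $\kappa(y,\theta)=\sum_{j\geq0}U_j(\cos\theta)y^j$, where the Chebyshev polynomials $U_j$ of the second kind are orthonormal with respect to $\nu$ and $U_0=1$.
In particular, $\int S_y\,d\nu=K$ for all $y$, and therefore
\begin{equation}\label{eq:chi}
	K^2G(y)=K+\int\frac{(S_y-S_*)^2}{S_y}\,d\nu \ ,\qquad S_y-S_*=\sum_{j\geq1}\big(p_j(y)-p_j(t)\big)U_j(\cos\theta) \ .
\end{equation}
This shows that $\nabla G(t)=0$.
Now let $y$ satisfy the assumptions of the lemma.

\paragraph{Step 1: All $y_i$ are small.}
Let $G_0$ be defined like $G$, but with all targets replaced by $0$.
Then $\nabla G_0(y)=\nabla G(y)+O^*(\eta)=O^*(\eta)$.
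Fix a unit vector $v\in\R^4$, and let
\[ h(x)=2n+\sum_i\norm{y_ix-v}^{-2} \qquad\text{for } x\in\R^4 \ . \]
This function is positive, harmonic and $O^*(1)$ on the closed unit ball $\mathbb B$.
The angle between $v$ and a uniformly random unit vector has distribution $\nu$.
So $G_0(\lambda y)$ is the average of $1/h$ over the sphere of radius $\lambda$.
The Laplacian of $1/h$ is $2\norm{\nabla h}^2/h^3$, and the divergence theorem yields
\[ y\cdot\nabla G_0(y)=\frac1{2\pi^2}\int_{\mathbb B}\frac{2\norm{\nabla h}^2}{h^3}\gtrsim\frac1{2\pi^2}\int_{\mathbb B}\norm{\nabla h}^2=\sum_{j\geq1}j\,p_j(y)^2 \ . \]
The last equality holds because its left-hand side is the average of $h\,\partial_\lambda h$ over the unit sphere, and $h=K+\sum_{j\geq1}p_j(y)\lambda^jU_j(\cos\theta)$.
Hence $p_2(y)^2\lesssim\eta$, and $\abs{y_i}\lesssim\eta^{1/4}$ for all $i$.

\paragraph{Step 2: $G$ is convex in the coefficients of a polynomial.}
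Let
\[ P(x)=\prod_i(x-y_i) \ ,\qquad P^*(x)=\prod_i(x-t_i) \ ,\qquad \Delta=P-P^* \ . \]
The norm of a polynomial is the Euclidean norm of its coefficient vector.
By the residue theorem,
\[ \sum_i\kappa(y_i,\theta)=\frac1{2\pi\mathrm i}\oint_{\abs x=1/2}\kappa(x,\theta)\frac{P'(x)}{P(x)}\,dx \ . \]
This formula extends $G$ to a function $\Gamma$ on all real monic polynomials of degree $n$ in a ball of radius $\gtrsim1$ around $x^n$, whether or not their roots are real.
The first three derivatives of $\Gamma$ are $O^*(1)$, and \eqref{eq:chi} remains valid.

Thus $\Gamma$ has gradient $0$ at $P^*$.
Its second derivative at $P^*$ in a direction $R$ is $\gtrsim\sum_{j\leq n}\dot p_j^{\,2}$, where $\dot p_j$ is the derivative of $p_j$ in direction $R$.
By Newton's identities, $\dot p_j$ is $-j$ times the coefficient of $x^{n-j}$ in $R$, up to $O^*(\eta\norm R)$.
So the second derivative is $\gtrsim\norm R^2$.
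By Step~1, the same holds on the whole segment from $P^*$ to $P$.

The average of the Hessian over this segment is an inner product on the polynomials of degree less than $n$.
It satisfies $\norm R^2\lesssim\ip RR\lesssim\norm R^2$, and the derivative of $\Gamma$ at $P$ in direction $R$ is $\ip\Delta R$.
Let $P_i=P/(x-y_i)$ and $P_{il}=P_i/(x-y_l)$.
Replacing $(y_i,y_l)$ by $(y_i+\tau,y_l-\tau)$ adds $(\tau(y_l-y_i)-\tau^2)P_{il}$ to $P$.
We obtain
\begin{equation}\label{eq:poly}
	\partial_iG(y)=-\ip\Delta{P_i} \ ,\qquad (\partial_i-\partial_l)^2G(y)=-2\ip\Delta{P_{il}}+O^*\big((y_i-y_l)^2\big) \ .
\end{equation}

\paragraph{Step 3: Separated roots force matching coefficients.}
Let $I\subseteq[n]$ be inclusion-wise maximal such that the $y_i$ with $i\in I$ are pairwise at least $\xi$ apart.
Let $r=\abs I$ and $Q=\prod_{i\notin I}(x-y_i)$.
If $T$ has degree less than $r$, then Lagrange interpolation writes $QT$ as a linear combination of the $P_i$, $i\in I$, with coefficients $O^*(\xi^{-n}\norm T)$.
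By (i),
\begin{equation}\label{eq:orth}
	\ip\Delta{QT}=O^*(\xi^n\norm T) \ .
\end{equation}
Divide $\Delta=QT+R$ with $\deg R<n-r$.
Then $\norm T,\norm R\lesssim\norm\Delta$, and taking the inner product with $\Delta$ gives
\begin{equation}\label{eq:rem}
	\norm\Delta\lesssim\norm R+\xi^n \ .
\end{equation}

Suppose first that $r=n$.
Then $R=0$ and $\norm\Delta\lesssim\xi^5$.
The values $P^*(t_i\pm\xi^3)$ have opposite signs and absolute value at least $\xi^3(t_n/2)^{n-1}\geq\xi^4$.
So $P$ has a root within $\xi^3$ of each target.
Furthermore, $\nabla^2G(t)[h,h]\gtrsim\norm{\sum_ih_iP^*/(x-t_i)}^2$, and evaluating this polynomial at the targets shows that the right-hand side is $\gtrsim t_n^{2n-2}\norm h^2$.
Hence $\nabla^2G(t)\succeq2\xi I$, and $\nabla^2G\succeq\xi I$ on the segment from $t$ to the renumbered $y$.
This is the conclusion of the lemma.

It remains to rule out $r<n$, so assume this from now on.
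Let $s=\max\{\eta,\abs{y_1},\dots,\abs{y_n}\}$.
As $Q$ divides $P$, the polynomial $R$ is the remainder of $-P^*$ modulo $Q$.
Its coefficient of $x^{n-j}$ is homogeneous of degree $j$ in $(y,t)$, and thus $O^*(s^j)$.
So \eqref{eq:rem} gives $\norm\Delta\lesssim s^{r+1}$.
If $r=1$, then all $y_i$ agree up to $2\xi$ and $p_1(y)=p_1(t)+O^*(s^2)$.
If $r\geq2$, then $p_2(y)=p_2(t)+O^*(s^3)$.
In both cases, Step~1 implies $s=\eta$.
Hence $\norm\Delta\lesssim\eta^{r+1}$, and since $E_j(t)\geq\eta^j\epsilon^{n^2}$,
\begin{equation}\label{eq:match}
	E_j(y)=t_1\cdots t_j\,\big(1+O^*(\epsilon)\big) \qquad\text{for } j\leq r \ .
\end{equation}
Moreover, $Q=x^{n-r}+O^*(\eta)$.
Comparing coefficients in $\Delta=QT+R$ gives
\begin{equation}\label{eq:lead}
	R=\rho\,x^{n-r-1}+O^*(\eta^{r+2}) \ ,\qquad\text{where } \rho=(-1)^{r+1}\big(E_{r+1}(y)-E_{r+1}(t)\big) \ .
\end{equation}

\paragraph{Step 4: Locating a nearly double root.}
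This step uses that the targets decrease geometrically.

\begin{claim}\label{claim:double}
	There are $i\in I$ and $l\notin I$ with $\abs{y_i-y_l}<\xi$ such that $y_i$ and $y_l$ have distance at least $\xi$ from all targets, and such that $\lambda=\prod_{j\in I\setminus\{i\}}(y_l-y_j)$ satisfies
	\[ \lambda\rho>0 \ ,\qquad \abs\lambda\gtrsim t_n^{r-1} \ ,\qquad \abs\rho\gtrsim t_n^{r+1} \ . \]
\end{claim}

\begin{proof}
	Number the roots such that $\abs{y_1}\geq\dots\geq\abs{y_n}$.
	Call $k\geq1$ \emph{settled} if $\abs{y_j/t_j-1}\leq\epsilon^{1/3}$ for all $j\leq k$ and $\abs{y_{k+1}}\leq\epsilon^{1/3}t_k$.
	We also call $0$ settled.
	Let $k$ be the largest settled index with $k\leq r-1$.
	Each of $y_1,\dots,y_k$ has distance more than $\xi$ from all other roots, so $[k]\subseteq I$.
	We rescale the remaining $m=n-k\geq2$ roots to $z_j=y_{k+j}/t_{k+1}$.
	Each of them is within $\xi/t_{k+1}\leq\epsilon$ of one of the $r-k$ rescaled roots belonging to $I$.

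	Let $\vartheta=\abs{y_{k+1}/y_k}$ if $k\geq1$, and $\vartheta=0$ otherwise.
	Then $\vartheta\leq2\epsilon^{1/3}$ and $\vartheta\leq2\epsilon\abs{z_1}$.
	Separating the monomials that contain all of $y_1,\dots,y_k$ gives
	\begin{equation}\label{eq:inner}
		\frac{E_{k+j}(y)}{t_{k+1}^j\,E_k(y)}=E_j(z)+O^*\big(\vartheta\abs{z_1}^j\big) \qquad\text{for } j\geq1 \ .
	\end{equation}
	If $k+j\leq r$, then by \eqref{eq:match} the left-hand side is $1+O^*(\epsilon)$ for $j=1$ and $O^*(\epsilon)$ for $j\geq2$.
	This implies $\abs{z_1}\leq2$.
	Indeed, for $r-k=1$ we have $E_1(z)=mz_1+O^*(\epsilon)$, and for $r-k\geq2$ we have $z_1^2\leq p_2(z)=E_1(z)^2-2E_2(z)$.
	So the error in \eqref{eq:inner} is $O^*(\epsilon)$.
	Newton's identities now give
	\begin{equation}\label{eq:ones}
		p_j(z)=1+O^*(\epsilon) \qquad\text{for } 1\leq j\leq\min\{3,r-k\} \ .
	\end{equation}
	For $j=r-k+1$, we obtain from \eqref{eq:inner} that
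	\begin{equation}\label{eq:rho}
		(-1)^{r+1}\rho=t_1\cdots t_k\,t_{k+1}^{\,r-k+1}\big(E_{r-k+1}(z)+O^*(\epsilon)\big) \ .
	\end{equation}
	Observe also that, for $r-k\geq2$, no $z_j$ can be $1+O^*(\epsilon)$.
	Otherwise, $p_2(z)=1+O^*(\epsilon)$ would force all others to be $O^*(\sqrt\epsilon)$, and $k+1$ would be settled.

	\smallskip\noindent\emph{Case 1: $r-k\geq3$.}
	We have $p_3(z)/p_2(z)\leq\max_jz_j\leq\sqrt{p_2(z)}$.
	By \eqref{eq:ones}, the maximum is $1+O^*(\epsilon)$, which we have just excluded.

	\smallskip\noindent\emph{Case 2: $r-k=2$.}
	Up to $\epsilon$, the $z_j$ take two values $z^+>z^-$, with multiplicities $m^+$ and $m-m^+$.
	By \eqref{eq:ones}, their mean is $1/m$ and their variance is $(m-1)/m^2$, up to $O^*(\epsilon)$.
	Hence $z^+-z^-\geq1/m$ and
	\[ z^+=\frac1m\left(1+\sqrt{\frac{(m-1)(m-m^+)}{m^+}}\right)+O^*(\epsilon) \ . \]
	For $m^+=1$, this would be $1+O^*(\epsilon)$.
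	So $m^+\geq2$, and $p_2(z)=1+O^*(\epsilon)$ gives $1/m\leq z^+\leq0.72$.
	It follows that $p_3(z)\leq3/4$ and $E_3(z)=(p_1^3-3p_1p_2+2p_3)/6\leq-1/13$.
	Let $i\in I$ and $l\notin I$ belong to the value $z^+$.

	\smallskip\noindent\emph{Case 3: $r-k=1$.}
	All $z_j$ are $1/m+O^*(\epsilon)$, so $E_2(z)=\frac{m-1}{2m}+O^*(\epsilon)\geq1/5$.
	Let $i$ be the element of $I\setminus[k]$, and take any $l\notin I$.

	\smallskip
	In Cases 2 and 3, equation \eqref{eq:rho} shows that $\rho$ has sign $(-1)^k$ and $\abs\rho\gtrsim t_n^{r+1}$.
	The roots $y_i$ and $y_l$ have distance at least $t_{k+1}/(3n)$ from all targets and from all $y_j$ with $j\in I\setminus\{i\}$.
	Exactly $k$ of these $y_j$ are larger than $y_l$.
	So $\lambda$ also has sign $(-1)^k$, and $\abs\lambda\gtrsim t_n^{r-1}$.
\end{proof}

\paragraph{Step 5: Splitting the root decreases $G$.}
Take $i$, $l$ and $\lambda$ from Claim~\ref{claim:double}, and let $\tilde Q=Q/(x-y_l)=x^{n-r-1}+O^*(\eta)$.
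By \eqref{eq:lead}, we have $\rho\tilde Q=\Delta-QT+O^*(\eta^{r+2})$.
Since $\rho$ is a coefficient of $\Delta$, we also have $\norm\Delta\geq\abs\rho\gtrsim\eta^{r+1}\epsilon^{n^2}$.
Together with \eqref{eq:orth}, this yields
\[ \rho\,\ip\Delta{\tilde Q}=\ip\Delta\Delta+O^*\big(\eta^{r+2}\norm\Delta\big)\gtrsim\rho^2 \ . \]
Dividing $\prod_{j\in I\setminus\{i\}}(x-y_j)$ by $x-y_l$ leaves the remainder $\lambda$.
Hence $P_{il}=\lambda\tilde Q+QT'$ with $\deg T'<r$ and $T'=O^*(1)$.
By \eqref{eq:orth},
\[ \ip\Delta{P_{il}}=\lambda\ip\Delta{\tilde Q}+O^*(\xi^n) \ . \]
The first term is $\gtrsim\lambda\rho\gtrsim t_n^{2r}\geq\eta^{2n-1}$, so $\ip\Delta{P_{il}}\geq\xi$.
Now \eqref{eq:poly} gives
\[ (\partial_i-\partial_l)^2G(y)\leq-2\xi+O^*(\xi^2)<-\gamma \ , \]
which contradicts (ii).
Therefore $r=n$, and Lemma~\ref{lem:guide} is proved.
\hfill$\square$

\section{Membership in PLS}\label{sec:pls}

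The following proposition and Proposition~\ref{prop:hard} together prove Theorem~\ref{thm:main}.

\begin{proposition}
	\FLM is in PLS.
\end{proposition}

We use the standard descent along gradients and directions of negative curvature.
The Hessian of $\phi$ is not Lipschitz near solutions that are not regular, so we add a small linear term that keeps the means apart.

\begin{proof}
	Call a positive number \emph{moderate} if it and its inverse are at most $2^{\mathrm{poly}}$ in the input length.
	All moderate bounds below can be computed in polynomial time.
	Let $X\subset[-R,R]^D$ with $R$ an integer, and consider the box $\mathcal B=[-R-2,R+2]^{DK}$.
	Since $\abs X>K$, some point of $X$ is at least half the minimum distance in $X$ away from all means.
	This gives a moderate $m_0$ with $M_k\geq m_0$ on $\mathcal B$.
	Let
	\[ \tau=m_0\delta/K \qquad\text{and}\qquad \tilde\phi(\mu)=\phi(\mu)+\tau\sum_kk\,\mu_{k,1} \ . \]
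	We show that if a rational $\mu\in\mathcal B$ is not a $\delta$-local minimum, then we can compute a point of $\mathcal B$ at which $\tilde\phi$ is smaller by a moderate amount.

	\smallskip\noindent\emph{Case 1: $\Vert\nabla\tilde\phi(\mu)\Vert>\tau/4$.}
	The gradient is $6w(X)$-Lipschitz, so a gradient step of moderate step size and length at most $1$ achieves such a decrease.
	By \eqref{eq:grad} and $K\tau\leq m_0$, every coordinate of absolute value above $R+1$ moves inwards.
	So the step stays in $\mathcal B$.

	\smallskip\noindent\emph{Case 2: $\Vert\nabla\tilde\phi(\mu)\Vert\leq\tau/4$.}
	By \eqref{eq:grad}, we have $\norm{\mu_k^+-\mu_k}\leq\delta$ for all $k$.
	In particular, all coordinates are in $[-R-1,R+1]$.
	For $k\neq l$, we have $\norm{\nabla_k\phi-\nabla_l\phi}\geq\tau/2$.
	Exchanging $\mu_k$ and $\mu_l$ exchanges these two gradients, so the Lipschitz bound gives $\norm{\mu_k-\mu_l}\geq\tau/(18w(X))$.
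	Thus $\mu$ is regular.

	For $x\in X$, write $1/S(x)=d^2/(1+d^2S')$, where $d$ is the distance to the nearest mean and $S'$ is the contribution of the other means.
	These other means have at least moderate distance from $x$.
	So the third derivatives of $\phi$ have a moderate bound on a ball of moderate radius around $\mu$.
	As $\mu$ is not a $\delta$-local minimum, the rational matrix $\nabla^2\phi(\mu)+\delta I$ is not positive semidefinite.
	Symmetric Gaussian elimination finds $h$ with $\nabla^2\phi[h,h]<-\delta\norm h^2$.
	Choose its sign such that $\nabla\tilde\phi\cdot h\leq0$.
	A step of moderate length at most $1$ in direction $h$ achieves a moderate decrease.

	\smallskip
	Finally, take as feasible solutions the points of a grid in $\mathcal B$ of sufficiently small moderate spacing.
	The cost is $\tilde\phi$, scaled by a sufficiently large moderate factor and rounded to an integer.
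	A $\delta$-local minimum has no neighbour.
	Any other solution has one neighbour, namely the result of the above step rounded to the grid, and this neighbour has smaller cost.
	This is a PLS problem whose local optima are $\delta$-local minima.
\end{proof}

\section{Open Problems}

Our reduction uses a separate plane for every vertex and exponentially heavy anchors.
We do not know whether Theorem~\ref{thm:main} holds in constant dimension or for unweighted points.
We also treat only the fuzzifier $2$.
For other fuzzifiers, Gegenbauer polynomials suggest a replacement for the shell, but the cost of a ring no longer has the simple closed form that we use.

Finally, the shell works because every point influences every mean.
The theorem therefore makes no statement about hard $K$-means.
It would be interesting to know whether the same technique shows that finding a local maximum of the likelihood of a Gaussian mixture is PLS-hard.

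\end{document}
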